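# MONOTONE SIMPLEX ALGORITHMS FOR TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Two primal simplex algorithms are given for the Transportation Problem (TP) with $m$ supply and $n$ demand nodes. Both start from any feasible basis and never increase the objective function. The first is guided by an optimal tree computed beforehand and may enter arcs of zero reduced cost. It makes at most $m+n-1$ pivots, which is best possible for $m\ge3$, $n\ge4$. It follows that transportation polytopes and network flow polytopes satisfy the monotone Hirsch bound. The second algorithm is randomized and uses no knowledge of the optimum. For integer costs of absolute value at most $C$ it makes $O(mn\log\mu\,\log(\mu C))$ pivots in expectation, where $\mu=\min\{m,n\}$. Neither bound depends on the total demand.*

Keywords: Transportation problem, primal simplex method, pivoting, monotone diameter, Hirsch bound.

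## 1. INTRODUCTION

Paparrizos [9] gave an exterior point simplex algorithm for the TP. With total demand $D$ and $N=m+n$ nodes, it takes at most $\mu D-\mu(\mu-1)/2$ pivots and $O(\mu ND)$ operations. These bounds are pseudopolynomial, and the objective function may move in both directions. We ask how few pivots suffice if every basis must be feasible and the objective function may never increase.

Polynomial pivot bounds are known. The dual simplex method of Orlin, Plotkin and Tardos [8] takes $O(N^2\log N)$ pivots on a TP. From a worst case start, every method that keeps dual feasibility needs $(m-1)(n-1)$ pivots, by a result of Balinski [1]. For the primal simplex method, the best general bound we know is Orlin's [7], which for a TP is
$$O\big(N\,mn\,\min\{\log(NC),\ mn\log N\}\big).$$
If an optimal tree is given, his method can be run on the union of that tree and the initial one. This gives $O(N^2\min\{\log(NC),N\log N\})$ pivots.

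Borgwardt, De Loera and Finhold [2] proved that any two vertices of a transportation polytope are joined by a path of at most $m+n-1$ edges. Their path takes no account of the costs. Monotone paths of linear length were known in special cases, such as assignment polytopes [10] and $2\times n$ problems [3]. For general polytopes the monotone Hirsch bound fails already in dimension four [12].

We prove two results.

- Given an optimal tree, Algorithm A reaches it from any feasible tree in at most $m+n-1$ primal pivots, none of which increases the objective function. The costs are arbitrary real numbers, and degeneracy is removed by a perturbation made in advance. The bound is sharp for $m\ge3$, $n\ge4$, and it yields the monotone Hirsch bound for all network flow polytopes.
- Without such a tree, and for integer costs, Algorithm B takes $O(mn\log\mu\,\log(\mu C))$ expected pivots, all on arcs of negative reduced cost. This replaces the factor $N$ in Orlin's weakly polynomial bound by $\log\mu$.

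Both improvements concern the number of pivots. Methods outside the simplex family [4, 13] are faster in running time on polynomially bounded integer data.

Algorithm A takes from [2] the plan of fixing the arcs of the final tree one at a time so that no fixed arc leaves, and the division of these arcs into two classes. The moving root comes from [7]. The new ingredient is the choice of the next arc by comparing the current and the optimal dual variables, with the proof that this choice still protects the fixed arcs. Algorithm B is a variant of Orlin's premultiplier method [7]. Its random choice of arcs, and the counting argument for it, are adapted from the maximum flow algorithm of Cheriyan and Hagerup [5].

Section 2 fixes the notation and Section 3 states the algorithms. Section 4 contains the proofs, and Section 5 lists some open questions.

## 2. PRELIMINARIES

Let $G=(V,E)$ be a connected bipartite graph with $m$ *row nodes* and $n$ *column nodes*. Every arc $(i,j)$ is directed from a row node, its *tail*, to a column node, its *head*. We consider
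$$\text{(TP)}\qquad \min\sum_{(i,j)\in E}c_{ij}x_{ij},\qquad \sum_jx_{ij}=a_i,\quad \sum_ix_{ij}=b_j,\quad x\ge0 .$$
Unless stated otherwise, $G$ is complete bipartite, $\mu\ge2$, and the $a_i,b_j$ are positive integers with common sum $D$. Arithmetic operations and comparisons have unit cost.

For $X\subseteq V$, let $\beta(X)$ be the supply in $X$ minus the demand in $X$. In every feasible solution this is the net flow out of $X$.

A spanning tree $T$ determines a basic solution $x(T)$, and $T$ is *feasible* if $x(T)\ge0$. It also determines, up to an additive constant, node potentials $y(T)$ for which the *reduced costs*
$$w_{ij}(T)=c_{ij}-y_i(T)+y_j(T)$$
vanish on $T$. A feasible tree with $w(T)\ge0$ is *optimal*.

DEFINITION 1: (TP) is *nondegenerate* if $\beta(X)\ne0$ whenever $\varnothing\ne X\ne V$.

The flow on a tree arc is $\beta(X)$, where $X$ is the side of the tree containing its tail. So in a nondegenerate problem all arcs of a feasible tree carry positive flow.

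Nondegeneracy can be arranged for any initial feasible tree $T_0$. Add $\eta2^s$ to the flow on its $s$-th arc, $s=0,\dots,N-2$, and change the supplies and demands accordingly. Each $\beta(X)$ changes by $\eta$ times a nonempty signed sum of distinct powers of two, which is not zero. For small $\eta>0$ no nonzero $\beta(X)$ changes sign or vanishes; for integer data $\eta=2^{-N}$ suffices. Hence every feasible or optimal tree of the perturbed problem is also feasible or optimal for the original one. Every pivot of the perturbed problem is a pivot, possibly degenerate, of the original one. We assume that this perturbation has been made.

The current tree $T$ will have a root. Every other node has a *parent*, to which it is joined by its *parent arc*. A node counts as one of its own descendants.

Suppose that the root is a row node $g$ and that $(g,h)\notin T$ enters. The flow decreases on the parent arcs of the column nodes on the path from $h$ to $g$. The leaving arc $(k,l)$ is the one with the least flow among these, so $k$ is the parent of $l$.

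DEFINITION 2: A *rooted pivot* on $(g,h)$ replaces $T$ by $T\cup\{(g,h)\}\setminus\{(k,l)\}$ and makes $l$ the root.

In a rooted pivot $g$ receives the parent $h$, and $l$ loses its parent. No other parent changes.

## 3. ALGORITHM DESCRIPTION

### Algorithm A

Let $T^*$ be an optimal tree of the nondegenerate problem, and choose a node $\rho$ once and for all. An arc of $T^*$ is *descending* if it points away from $\rho$ in $T^*$, and *ascending* otherwise. The words root, parent and descendant always refer to the current tree $T$.

The *level* of a node $v$ is $\lambda_v=y_v(T)-y_v(T^*)$. Since $w_{ij}(T)=w_{ij}(T^*)-\lambda_i+\lambda_j$, we have
$$\lambda_i\ge\lambda_j\ \text{ for }(i,j)\in T,\qquad\quad w_{ij}(T)=\lambda_j-\lambda_i\ \text{ for }(i,j)\in T^*. \tag{1}$$

The algorithm maintains a set $H\subseteq T\cap T^*$ of *fixed* arcs. The components of $(V,H)$ are called *blocks*. By (1), all nodes of a block have the same level.

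DEFINITION 3: The *top* of a block is its node nearest to $\rho$ in $T^*$. Its *gate* is its node nearest to the root in $T$. Its *spine* is the path in the block from the top to the gate. A node is *open* if it is the tail of a descending arc that is not fixed.

Thus a node fails to be a gate exactly when it has a parent arc in $H$.

STEP 0. (*Initialization*). Set $T=T_0$ and $H=\varnothing$, and choose any root.

STEP 1. (*Choice of a block*). If $H=T^*$, STOP. Otherwise let $W$ be the set of nodes joined to the root by paths in $T\setminus H$. Choose a node $p$ of greatest level in $W$, preferring a row node in case of ties. Let $K$ be its block.

STEP 2. (*Choice of an arc*). If $K$ has an open node, let $g$ be the open node of its spine nearest to the gate, and let $(g,h)$ be a descending arc that is not fixed. Otherwise let $g$ be the top of $K$, and let $(g,h)$ be the ascending arc with tail $g$. Move the root to $g$.

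STEP 3. (*Update*). If $(g,h)\in T$, move the root to $h$. Otherwise perform the rooted pivot on $(g,h)$. Add $(g,h)$ to $H$ and go to Step 1.

### Algorithm B

Here the costs are integers with $|c_{ij}|\le C$, where $C\ge1$. By transposing the problem if necessary, we assume that $n=\mu$.

The algorithm keeps node prices $\pi$, and we write $s_{ij}=c_{ij}-\pi_i+\pi_j$. An arc is *tight* if $s_{ij}=0$. The work is divided into phases, each with a parameter $\varepsilon$. Let $s^0$ be the value of $s$ at the start of the phase, and let $d_v$ be the increase of $\pi_v$ since then. The *height* of $v$ is $t_v=\lfloor d_v/\varepsilon\rfloor$. Column $j$ is a *candidate* for row $i$ if
$$s^0_{ij}-\varepsilon t_i+\varepsilon t_j\le-\varepsilon. \tag{2}$$

STEP 0. (*Initialization*). Set $T=T_0$, $\pi=y(T_0)$ and $\varepsilon=\mu C$, and choose any root.

STEP 1. (*Start of a phase*). If $8\mu\varepsilon<1$, STOP. Otherwise set $s^0=s$ and $d=0$. For every row $i$ and every $t=0,\dots,16\mu$, draw an independent uniformly random ordering $\sigma_{i,t}$ of the columns.

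STEP 2. (*Pivot*). Let $S$ be the set of nodes joined to the root by paths of tight arcs of $T$. If no row in $S$ has a candidate, go to Step 3. Otherwise choose such a row $g$, and let $h$ be its first candidate in $\sigma_{g,t_g}$. Move the root to $g$, perform the rooted pivot on $(g,h)$, and repeat Step 2.

STEP 3. (*Price increase*). Raise all prices in $S$ equally, until a node of $S$ reaches a new height or a tree arc with exactly one end in $S$ becomes tight. If now $d_v>0$ for all $v$, halve $\varepsilon$ and go to Step 1. Otherwise go to Step 2.

## 4. ALGORITHM CORRECTNESS AND COMPLEXITY

Our main result concerns Algorithm A.

THEOREM 1: *Let (TP) be nondegenerate, with real data, on any connected bipartite graph. Let $T_0$ be a feasible tree and $T^*$ an optimal tree. Then Algorithm A moves from $T_0$ to $T^*$ in at most $m+n-1$ primal simplex pivots and $O(N^2)$ operations. Every entering arc belongs to $T^*$, has nonpositive reduced cost when it enters, and never leaves afterwards.*

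We shall show that the following properties hold whenever Step 1 begins.

- **(P1)** The spine of each block consists of descending arcs and contains all open nodes of the block.
- **(P2)** The head of every arc of $T\setminus H$ is a gate.
- **(P3)** If $v$ is not a gate, no descendant of $v$ has a greater level than $v$.

They hold initially, because every block is a single node. Lemmas 2 to 4 concern one iteration that begins with these properties and with $H\ne T^*$.

LEMMA 2: *The node $p$ is the gate of $K$ and has the greatest level in $V$. No arc of $T\setminus H$ has its head in $K$. The arc $(g,h)$ of Step 2 exists, and $w_{gh}(T)\le0$.*

*Proof:* No node of $W$ has a parent arc in $H$, so all nodes of $W$ are gates.

Let $z\notin W$, and consider the last fixed arc on the path from $z$ to the root. It joins a node $v$, which is not a gate, to its parent $v'\in W$. By (P3), $\lambda_z\le\lambda_v=\lambda_{v'}\le\lambda_p$. Hence $p$ has the greatest level in $V$.

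Suppose that $(i,p)\in T\setminus H$. Then $p$ is a column node, $i\in W$, and $\lambda_i\ge\lambda_p$ by (1). This contradicts the preference for row nodes. By (P2), no other node of $K$ is the head of such an arc either.

Since $K\ne V$, some arc of $T$ joins $K$ to its complement, and all such arcs leave $K$. Thus $\beta(K)>0$, and so some arc of $T^*$ leaves $K$. If $K$ has no open node, this arc is ascending, and its tail must be the top of $K$. If $K$ has open nodes, they lie on the spine by (P1). In both cases $(g,h)$ exists. Finally, (1) gives $w_{gh}(T)=\lambda_h-\lambda_g\le0$. □

Let $L$ be the block of $h$ and put $H'=H\cup\{(g,h)\}$. In $H'$ the blocks $K$ and $L$ merge into one block $M$. Call a node *designated* if it was a gate at the start of the iteration and differs from $p$. Each block of $H'$ has exactly one designated node. That of $M$ is the gate of $L$.

LEMMA 3: *Properties (P1) and (P2) hold for $H'$ and the arc set $T\cup\{(g,h)\}$, with the designated nodes in the role of gates. If Step 3 performs a pivot, the leaving arc is not fixed.*

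*Proof:* Property (P2) follows from Lemma 2, since only $p$ has lost its role. For (P1) we need only examine $M$.

If $(g,h)$ is descending, then $h$ is the top of $L$, and $M$ has the same top as $K$. The spine of $M$ follows that of $K$ as far as $g$, crosses $(g,h)$, and then follows that of $L$. By the choice of $g$ it contains every open node of $M$. If $(g,h)$ is ascending, then $K$ has no open node, and $M$ has the top and the spine of $L$. This proves (P1).

Now suppose that a pivot is made and that the leaving arc $(k,l)$ is in $H$. Deleting it splits its block of $H'$ into two parts. Let $Q$ be the part containing $l$.

The designated node of this block is not in $Q$. Indeed, $k$ is the parent of $l$ when the root is $g$. If $(k,l)$ lies outside $K$, the gate of its old block is therefore on the side of $k$. If $(k,l)$ lies in $K$, then $g$ is on the side of $k$, and so is all of $L$.

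If $(k,l)$ were ascending, the top of the block would be in $Q$. The spine would then contain $(k,l)$, contrary to (P1). So $(k,l)$ is descending, and the top is not in $Q$. The spine therefore misses $Q$, and $Q$ has no open node.

The only arc of $H'$ between $Q$ and its complement is $(k,l)$. Hence no descending arc leaves $Q$. No ascending arc leaves $Q$ either, because the arc of $T^*$ that joins $Q$ to the side of $\rho$ is $(k,l)$. Consequently
$$\beta(Q)\le-x_{kl}(T^*)<0 .$$

By (P2), $(k,l)$ is the only arc of $T\cup\{(g,h)\}$ that enters $Q$. Every feasible solution supported on these arcs must therefore send positive flow along $(k,l)$. So this arc cannot leave, a contradiction. □

LEMMA 4: *Properties (P1), (P2) and (P3) hold at the end of the iteration.*

*Proof:* Regard the root as moving first to $p$, along arcs that are not fixed, and then to $g$, along arcs of $K$. A node outside $K$ that was not a gate keeps its parent arc and its descendants. Every node of $K$ other than $g$ now has a parent arc in $H$, and all nodes of $K$ have the greatest level. Thus at the end of Step 2:

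(∗) If $v$ is not designated, no descendant of $v$ has a greater level than $v$. Unless $v=g$, the parent arc of $v$ is in $H$.

In Step 3 the node $g$ receives the parent arc $(g,h)$. One node, $h$ or $l$, loses its parent arc, and this arc is not in $H$; for $l$ this is Lemma 3. All other parent arcs stay the same. So $H'$ lies in the new tree, and every node that is not designated has a parent arc in $H'$. Since each block has a gate, the gates are now exactly the designated nodes. Lemma 3 gives (P1) and (P2).

If no pivot is made, the levels do not change and only the new root gains descendants. Then (P3) follows from (∗).

If a pivot is made, let $U$ be the set of descendants of $l$ just before it. Then $h\in U$ and $g\notin U$. The new levels may be taken to be
$$\lambda'_v=\lambda_v+(\lambda_g-\lambda_h)\quad(v\in U),\qquad\quad \lambda'_v=\lambda_v\quad(v\notin U).$$
Let $v$ be a node that is not designated. There are three cases.

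*Case 1:* $v\notin U$. Its new descendants are its old descendants outside $U$, and their levels have not changed.

*Case 2:* $v\in U$, and $v$ is not on the path from $h$ to $l$. It has the same descendants as before, and their levels have changed by the same amount as its own.

*Case 3:* $v$ is on the path from $h$ to $l$. Its old descendants are treated as in Case 2. It also gains the descendants $V\setminus U$. Since $h$ was a descendant of $v$, (∗) gives, for all $z\notin U$,
$$\lambda'_v\ge\lambda'_h=\lambda_g\ge\lambda_z=\lambda'_z .$$

In each case (P3) holds at $v$. □

*Proof of Theorem 1:* By induction, Lemmas 2 to 4 apply to every iteration. Each iteration fixes a new arc of $T^*$ and makes at most one pivot, on that arc. Its reduced cost is nonpositive, and no fixed arc leaves. After $N-1$ iterations, $H=T=T^*$. Each iteration needs a constant number of traversals of $T$ and $T^*$, and hence $O(N)$ operations. □

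If no cycle of $G$ has alternating cost zero, all entering arcs have negative reduced cost. The tree $T^*$ can be found by Orlin's algorithm [6] in $O(N\log N\,(mn+N\log N))$ operations, including the cancellation of any cycles in the support. So Algorithm A is strongly polynomial even when this preparation is counted.

COROLLARY 5: *Let $P$ be a transportation polytope, a nonempty face of one, or the nonempty polytope of feasible flows in a network with finite capacities. Suppose that $P$ has dimension $d\ge1$ and $f$ facets. For every linear objective function, every vertex of $P$ is joined to a minimizing vertex by a path of at most $f-d$ edges along which the function does not increase.*

*Proof:* In a capacitated network, replace each arc by a row node whose supply is the capacity. Join this node to both ends of the arc, by arcs carrying the flow and the unused capacity. This is an affine isomorphism of feasible sets. So in all cases $P$ is the feasible set of (TP) on a bipartite graph.

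Delete the arcs whose flow vanishes throughout $P$. If the remaining graph $(V,E)$ has $\kappa$ components, then $d=|E|-|V|+\kappa$.

Choose $f$ arcs whose inequalities $x_e\ge0$, together with the equations, describe $P$. Add one unit of flow to each of the other $|E|-f$ arcs, and adjust the supplies and demands. As their inequalities were redundant, this merely translates $P$. These arcs now belong to every feasible basis. The same holds after the perturbation of Section 2, made at a basis of the starting vertex. Hence they never enter.

Apply Theorem 1 to the components in turn. The number of pivots is at most
$$(|V|-\kappa)-(|E|-f)=f-d .$$
In the unperturbed polytope, each pivot either stays at a vertex or follows an edge without increasing the objective function. □

PROPOSITION 6: *For all $m\ge3$ and $n\ge4$, there are a TP and a feasible tree from which every simplex method needs at least $m+n-1$ pivots.*

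*Proof:* Take rows $1,2,3$ and columns $1',2',3',4'$. Let $T_0$ be the path $1',1,2',2,3',3,4'$. The other six arcs form a spanning tree $T^*$. Reversing the arcs of $T^*$ gives a strongly connected digraph, since it contains the cycles $1,1',2,3',1$ and $1,2',3,4',1$.

Add further rows and columns one at a time. Join each to two different existing nodes, by one arc of each tree. The trees remain disjoint and the digraph remains strongly connected. It therefore has a circulation that is a positive integer on every arc. This gives positive flows on $T_0$ and on $T^*$ with the same supplies and demands.

Give cost $0$ to the arcs of $T^*$ and cost $1$ to all others. Then $x(T^*)$ is the only optimal solution, and each of its $m+n-1$ arcs has to enter. □

We now turn to the algorithm that is not given an optimal tree.

THEOREM 7: *Let the costs be integers of absolute value at most $C$. From any feasible tree, Algorithm B reaches an optimal tree by primal pivots on arcs of negative reduced cost. The expected number of pivots is $O(mn\log\mu\,\log(\mu C))$, and the expected number of operations is $O(Nmn\log\mu\,\log(\mu C))$.*

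LEMMA 8: *Throughout Algorithm B, the parent arc of a row node has $s\le0$ and the parent arc of a column node has $s\ge0$. The value $|s|$ of an arc does not increase while it is in the tree. Every arc chosen in Step 2 has $s_{gh}<0$ and $w_{gh}(T)<0$.*

*Proof:* Initially all tree arcs are tight. Moving the root within $S$ changes only parent arcs that are tight.

For a candidate, (2) gives
$$s_{gh}=s^0_{gh}-d_g+d_h<s^0_{gh}-\varepsilon t_g+\varepsilon t_h+\varepsilon\le0 .$$
When $g$ is the root, all its tree arcs have $s\ge0$, so $(g,h)\notin T$. Consider the parent arcs on the path from $h$ to $g$. We obtain $w_{gh}(T)$ from $s_{gh}$ by adding their values $s$ for row nodes and subtracting them for column nodes. Hence $w_{gh}(T)\le s_{gh}<0$. The pivot creates one new parent arc, that of the row node $g$, and it has the required sign.

In Step 3, a tree arc with exactly one end in $S$ joins a child outside $S$ to its parent in $S$. Raising the price of the parent moves $s$ towards zero, and the step ends before the sign can change. □

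LEMMA 9: *Suppose that a phase begins with*
$$s_e\ge-4\varepsilon\ \text{ for all }e\in E,\qquad |s_e|\le4\varepsilon\ \text{ for all }e\in T. \tag{3}$$
*Then (3) holds throughout the phase, and at its end it holds with $2\varepsilon$ in place of $4\varepsilon$. Until the last price increase, all heights are at most $16\mu$.*

*Proof:* The value $s_{ij}$ can decrease only when row $i$ is raised. At that moment $i$ has no candidate, and $d_i$ rises to at most $\varepsilon(t_i+1)$. So after the increase all arcs of row $i$ have $s>-2\varepsilon$. Together with Lemma 8, this preserves (3).

When a node is raised, it is the root or has a tight parent arc. Any parent arc it receives later is tight, or is an entering arc of its own row and so has $-2\varepsilon<s<0$. At the end of the phase every node has been raised, which gives the stronger form of (3).

Let $T^0$ be the tree at the start of the phase. Form a digraph from the arcs of $T^0$ and the reversed arcs of the current tree $T$. By (3), applied both to $s^0$ and to $s$, the value $d$ drops by at most $8\varepsilon$ along each arc of this digraph.

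The digraph is strongly connected. Indeed, if $\beta(X)>0$ an arc of $T^0$ leaves $X$, and if $\beta(X)<0$ an arc of $T$ enters $X$. Until the last increase some node has $d=0$, and every node reaches it by a path of at most $2\mu$ arcs. Hence $d\le16\mu\varepsilon$ everywhere. □

LEMMA 10: *Put $B=16\mu+1$. A phase that begins with (3) makes at most $NB\log_2(n+1)$ pivots in expectation.*

*Proof:* Condition on the state at the start of the phase. Write down the name of a column whenever its height increases, in any order when several increase together. By Lemma 9 each name occurs at most $B$ times. Extend the list to a word $\omega$ in which each name occurs exactly $B$ times. There are at most $n^{nB}$ such words.

Fix a word $\omega$, a row $i$ and a height $t<B$. Each prefix of $\omega$ specifies heights for the columns. Define the *lifetime* of column $j$ as the length of the shortest prefix for which (2) fails with $t_i=t$, or as $\infty$ if there is none. Call a column a *record* if its lifetime exceeds those of all columns before it in $\sigma_{i,t}$. Let $R(\omega)$ be the number of records, summed over all pairs $(i,t)$.

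For the word that actually occurs, the column $h$ chosen in Step 2 is a record for $(g,t_g)$, because it is a candidate and its predecessors are not. It is not chosen twice for the same pair. Indeed, $(g,h)$ remains the parent arc of $g$ until it becomes tight, since only parent arcs of column nodes leave and the root moves only along tight arcs. During this time $g\notin S$. Once the arc is tight, $h$ is not a candidate, and it cannot become one again at the same height of $g$. So the number of pivots is at most $\max_\omega R(\omega)$.

For fixed $\omega$, break ties between lifetimes in a fixed way. This can only add records. In a uniformly random ordering, the events that position $k$ holds a record are independent and have probabilities $1/k$. As the $mB$ orderings are independent,
$$\mathbb E\,2^{R(\omega)}\le\Big(\prod_{k=1}^n\big(1+\tfrac1k\big)\Big)^{mB}=(n+1)^{mB}.$$
Jensen's inequality now gives
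$$\mathbb E\max_\omega R(\omega)\le\log_2\sum_\omega\mathbb E\,2^{R(\omega)}\le nB\log_2n+mB\log_2(n+1).\qquad\square$$

*Proof of Theorem 7:* A cycle of $G$ has at most $2\mu$ arcs, so (3) holds initially. By Lemma 9 it holds at the start of every phase, and there are $O(\log(\mu C))$ phases.

When the algorithm stops, summing (3) around a fundamental cycle gives $w_e(T)\ge-8\mu\varepsilon>-1$ for every arc $e$. The reduced costs are integers, so $T$ is optimal. The pivot bound follows from Lemma 10, since $n=\mu$ and $NB=O(mn)$.

In one phase, at most $NB$ price increases end with a new height. Each of the others makes a tree arc tight, and that arc stays tight while it is in the tree. Their number is thus at most $N$ plus the number of pivots.

Candidates are found by a pointer that only moves forward in each ordering $\sigma_{i,t}$. Drawing and scanning the orderings costs $O(mnB)$ per phase. All other work is $O(N)$ per pivot or price increase. This gives the bound on the number of operations. □

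## 5. CONCLUDING REMARKS

Theorem 1 and Proposition 6 show that, for $m\ge3$ and $n\ge4$, the best possible worst case number of monotone primal pivots from a feasible basis is exactly $m+n-1$. Requiring monotonicity therefore costs nothing in the worst case.

Algorithm A uses an optimal tree, so it is not by itself a faster way of finding one. Algorithm B has no such requirement. With plain tree traversals it meets, in expectation, the time bound that Tarjan [11] obtained for Orlin's method with dynamic trees. When $m$ and $n$ are comparable, its pivot bound still exceeds the dual bound of [8] by a factor $\log(\mu C)$.

Three questions remain. The first is whether a simple primal rule that does not compute the optimum separately can approach a linear number of pivots. The second is whether Theorem 7 holds deterministically, or without dependence on $C$. The third is whether linearly many pivots suffice when cycles of zero cost exist and every entering arc must have strictly negative reduced cost.

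## REFERENCES

1. M. L. Balinski, The Hirsch Conjecture for Dual Transportation Polyhedra, *Mathematics of Operations Research*, 1984, *9*, pp. 629-633.
2. S. Borgwardt, J. A. De Loera and E. Finhold, The Diameters of Network-Flow Polytopes Satisfy the Hirsch Conjecture, *Mathematical Programming*, 2018, *171*, pp. 283-309.
3. S. Borgwardt, J. A. De Loera, E. Finhold and J. Miller, The Hierarchy of Circuit Diameters and Transportation Polytopes, *Discrete Applied Mathematics*, 2018, *240*, pp. 8-24.
4. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum Flow and Minimum-Cost Flow in Almost-Linear Time, *Proceedings of FOCS*, 2022, pp. 612-623.
5. J. Cheriyan and T. Hagerup, A Randomized Maximum-Flow Algorithm, *SIAM Journal on Computing*, 1995, *24*, pp. 203-226.
6. J. B. Orlin, A Faster Strongly Polynomial Minimum Cost Flow Algorithm, *Operations Research*, 1993, *41*, pp. 338-350.
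7. J. B. Orlin, A Polynomial Time Primal Network Simplex Algorithm for Minimum Cost Flows, *Mathematical Programming*, 1997, *78*, pp. 109-129.
8. J. B. Orlin, S. A. Plotkin and É. Tardos, Polynomial Dual Network Simplex Algorithms, *Mathematical Programming*, 1993, *60*, pp. 255-276.
9. K. Paparrizos, A Non Improving Simplex Algorithm for Transportation Problems, *RAIRO Recherche opérationnelle*, 1996, *30*, pp. 1-15.
10. F. J. Rispoli, The Monotonic Diameter of the Perfect Matching and Shortest Path Polytopes, *Operations Research Letters*, 1992, *12*, pp. 23-27.
11. R. E. Tarjan, Dynamic Trees as Search Trees via Euler Tours, Applied to the Network Simplex Algorithm, *Mathematical Programming*, 1997, *78*, pp. 169-177.
12. M. J. Todd, The Monotonic Bounded Hirsch Conjecture is False for Dimension at Least 4, *Mathematics of Operations Research*, 1980, *5*, pp. 599-601.
13. A. Wice, *Maximum Flow and Minimum-Cost Flow in Near-Linear Time*, arXiv:2612.21496, 2026.
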